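# A short derivation of extensive-width learning dynamics under Gaussian closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Barbier and Goldt recently described how a two-layer network, with width proportional to the input dimension, learns before its neurons specialize. Under a Gaussian ansatz for the overlaps, they obtained the loss and closed equations for the first two overlap moments. We give a short proof of this conditional result, in their convention of unit-norm neurons and mean updates to first order in the learning rate. Three conditions contained in their ansatz yield the equations up to explicit remainders, which are sums over triangles of neurons. Their values for these triangles give their equations as printed. A uniform application of Wick's rule changes one term. We also show that the ansatz cannot be dropped: for the quadratic activation, neither version of the second-order system is exact in the high-dimensional limit. Finally, for activations with polynomially bounded derivative and vanishing learning rate, we prove that online SGD follows a matrix flow on the quadratic timescale, as long as its neuron norms stay concentrated and its rescaled weights stay bounded in operator norm.

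## I. Introduction

Much of the theory of learning dynamics replaces the weights of a network by a few order parameters. Saad and Solla [2] did this for online stochastic gradient descent (SGD) in narrow two-layer networks, and their equations were later proved [3, 4]. Their variables are the overlaps between pairs of neurons, whose number diverges once the width $k$ is proportional to the input dimension $d$.

Zhou, Barbier and Goldt [1] treat this regime through the empirical moments $Q_p$ of the overlaps. Their main result is that, under an ansatz called Gaussian closure, $Q_1$ and $Q_2$ evolve autonomously before specialization and determine the loss. Their derivation is the only one we know. It computes triple products of Hermite polynomials, obtains master equations for every $Q_p$, sorts the terms by a scaling analysis, and expands over a dozen contractions by Wick's rule.

Most of these steps can be avoided. We expand the gradient once, as a matrix, and control all higher Hermite modes by a single norm bound.

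### A. Contributions

Reference [1] works at the level of rigor of theoretical physics, so Sec. II first states its hypotheses precisely. Our results are:

(i) *A short proof of the closure equations.* Theorem 1 gives the loss and the mean updates of $Q_1$ and $Q_2$ under conditions (H1)–(H3), which are part of the ansatz of [1]. As there, the equations for $Q_2$ apply once the linear mode has converged, and they close when three triangle sums are assigned their closure values. The whole proof is Appendix A.

(ii) *The closure is an approximation.* For the quadratic activation, Proposition 2 computes the triangle sums along the gradient flow at short times. They depart from their closure values, so the closed equations for $Q_2$ have no unconditional proof.

(iii) *From mean updates to trajectories.* Proposition 3 shows that SGD follows the flow of a quadratic network on the timescale $d^2/\eta$, where $\eta\to0$ is the learning rate. It assumes that $\sigma'$ grows polynomially, and it holds while two bounds on the weights persist. We do not prove that they persist.

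Results (ii) and (iii) are complements and are not used in (i). We do not treat the analyses of specialization and refinement in [1], which rest on further assumptions.

### B. Further related work

*Linearized kernels.* Replacing a kernel matrix by a rank-one term, the Gram matrix and a diagonal term is an idea of El Karoui [6]. We apply it to the kernel of $\sigma'$. The moments $Q_p$ and the Hermite expansion of the loss come from Barbier et al. [5]. The cancellation of radial terms against the normalization was observed in [1].

*Quadratic networks.* The matrix flow below is a norm-constrained Oja flow [7]. Related flows were studied at extensive rank by Bodin and Macris [8] and by Martin, Bach and Biroli [9, 10]. The authors of [10] expect that their dynamics admit no finite-dimensional reduction, and Proposition 2 confirms the analogous expectation for one particular reduction. Its proof uses products of Marchenko–Pastur orthogonal polynomials, as in [11].

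## II. Teacher–student setup and order parameters

### A. Extensive-width setup

*Networks.* The teacher and the student have $k$ neurons each, indexed by disjoint sets $I_0$ and $I_1$. We write $v_j=w_j/\sqrt d\in\mathbb R^d$ for the rescaled weights, $V^a$ for the matrix with rows $(v_j)_{j\in I_a}$, and $V=V^1$. Let $\epsilon_j=1$ on $I_0$ and $\epsilon_j=-1$ on $I_1$. For $x\sim\mathsf N(0,I_d)$, the residual and the loss are

$$F(x)=\sum_j\epsilon_j\,\sigma(v_j\cdot x),\qquad \mathcal L=\frac1k\,\mathbb EF^2 .$$

The activation $\sigma$ is locally absolutely continuous, and $\sigma(z)$, $\sigma'(z)$ and $z\sigma'(z)$ are square integrable for $z\sim\mathsf N(0,1)$. We set $\mu_\ell(f)=\mathbb E f(z)\mathrm{He}_\ell(z)$ and $\mu_\ell=\mu_\ell(\sigma)$, so that $\mu_\ell(\sigma')=\mu_{\ell+1}$.

*Training.* The teacher and the initial student have independent $\mathsf N(0,1/d)$ entries. Each step of [1] draws a fresh $x$ and sets

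$$V\leftarrow\sqrt k\,\frac{V+hG}{\|V+hG\|},\qquad G_i=F(x)\,\sigma'(v_i\cdot x)\,x,\qquad h=\frac{2\eta}{kd}.\tag{1}$$

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $G_i$ is row $i$ of $G$.

*Scaling.* We let $d\to\infty$, with $\gamma=k/d$ converging in $(0,\infty)$ and $\eta\to0$.

### B. Order parameters and their mean updates

Let $\Omega_{ij}=v_i\cdot v_j$ and $Q_p^{ab}=\frac1k\sum_{i\in I_a,\,j\in I_b}\Omega_{ij}^p$. With $m^a=\sum_{j\in I_a}v_j$ and $S^a=V^{a\top}V^a$,

$$Q_1^{ab}=\frac{m^a\cdot m^b}{k},\qquad Q_2^{ab}=\frac{\operatorname{Tr}S^aS^b}{k}.\tag{2}$$

On the sphere $\|V\|^2=k$, the mean step of (1) to first order in $\eta$ is $h\dot V$, where

$$\dot V=\mathbb EG-\lambda V,\qquad \lambda=\langle\mathbb EG,V\rangle/\|V\|^2.\tag{3}$$

We write $\Delta Q=h\langle\nabla Q,\dot V\rangle$. This is the increment computed by the master equations of [1], which assume self-averaging and drop the terms in $\eta^2$.

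### C. Gaussian closure

The ansatz of [1] sets the diagonal overlaps to one and treats the others as jointly Gaussian, with means and variances $O(1/k)$. Two overlaps $\Omega_{ij}$ and $\Omega_{il}$ that share a neuron have conditional covariance $\Omega_{jl}/d$. Sums of products of overlaps are assumed to take their Wick values at leading order.

*Bulk conditions.* We consider sequences of configurations with $Q_2^{00}=1+\gamma+o(1)$, as for a random teacher, such that for $a,b\in\{0,1\}$:

- **(H1)** $\Omega_{ii}=1$ for all $i$, and $\sum_{i\ne j}\Omega_{ij}^4=O(1)$.
- **(H2)** $|m^a|^2$, $|S^am^b|^2$ and $\operatorname{Tr}(S^a)^3$ are $O(k)$.
- **(H3)** $\sum_{i\in I_1}\big(v_i^\top S^av_i-Q_2^{a1}\big)^2=o(k)$.

Each condition is an instance of the ansatz. (H1) says that off-diagonal overlaps have size $k^{-1/2}$. (H2) keeps only the order of magnitude that Wick's rule gives to sums over edges, three-edge paths and triangles; it also follows from $\|V^a\|_{\rm op}=O(1)$. Since $v_i^\top S^av_i=\sum_{j\in I_a}\Omega_{ij}^2$, (H3) says that $\Omega_{ij}^2$ and $\Omega_{il}^2$ are asymptotically uncorrelated.

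*Triangles.* Take three distinct neurons. Contracting two edges of their triangle gives $1/d$ times the third edge, so the three pairings give three terms $\Omega^2/d$. Each contains the fully contracted term $1/d^2$, which must be counted only once [1, App. D]. The deviation from this rule is

$$\kappa^{abc}=\frac1k\sum_{\substack{i\in I_a,\ j\in I_b,\ l\in I_c\\ \text{distinct}}}\Big[\Omega_{ij}\Omega_{jl}\Omega_{li}-\frac{\Omega_{ij}^2+\Omega_{jl}^2+\Omega_{li}^2}{d}+\frac2{d^2}\Big].\tag{4}$$

For unit neurons, the summand is the trace of the product of the three centered matrices $vv^\top-I/d$. Wick's rule says that this third centered moment vanishes: $\kappa^{abc}=o(1)$.

## III. Results: the dynamics before specialization

### A. The closure equations

**Theorem 1.** *Assume (H1)–(H3). Then*

$$\mathcal L=\sum_{\ell=1}^2\frac{\mu_\ell^2}{\ell!}\big(Q_\ell^{00}-2Q_\ell^{01}+Q_\ell^{11}\big)+2\Big(\mathbb E\sigma^2-\sum_{\ell=0}^2\frac{\mu_\ell^2}{\ell!}\Big)+o(1),\tag{5}$$

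$$\Delta Q_1^{01}=\frac{2\eta\mu_1^2}{d}\big(Q_1^{00}-Q_1^{01}\big)+o\Big(\frac\eta d\Big),\qquad \Delta Q_1^{11}=\frac{4\eta\mu_1^2}{d}\big(Q_1^{01}-Q_1^{11}\big)+o\Big(\frac\eta d\Big).\tag{6}$$

*If moreover the linear mode has converged, meaning that the $\ell=1$ term of the first sum in (5) is $o(1)$, then up to errors $o(\eta/d^2)$,*

$$\Delta Q_2^{01}=\frac{4\eta\mu_2^2}{d^2}\Big[Q_2^{00}-Q_2^{11}+\frac dkQ_2^{01}\big(Q_2^{11}-Q_2^{01}\big)+\frac dk\big(\kappa^{001}-\kappa^{011}\big)\Big],\tag{7}$$

$$\begin{aligned}\Delta Q_2^{11}=\frac{8\eta\mu_2^2}{d^2}\Big[&2\big(Q_2^{01}-Q_2^{11}\big)+\frac dk\big(Q_2^{01}+2Q_2^{00}-3Q_2^{11}\big)\\&+\frac dkQ_2^{11}\big(Q_2^{11}-Q_2^{01}\big)+\frac dk\big(\kappa^{011}-\kappa^{111}\big)\Big].\end{aligned}\tag{8}$$

*In particular, (7) and (8) form an autonomous system when $\kappa^{abc}=o(1)$.*

*Comparison with the printed equations.* Equations (5) and (6) are the loss formula and the first-order flow of [1]. By Eq. (A4) below, the values that [1, App. D] assigns to the triangles amount to

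$$\kappa^{001}=\kappa^{011}=0,\qquad \kappa^{111}=Q_2^{00}-Q_2^{11}.\tag{9}$$

Inserting (9) in (7) and (8) gives the second-order flow of [1] exactly as printed, with its term $Q_2^{01}+Q_2^{00}-2Q_2^{11}$. Applying to three students the rule that [1] uses for mixed triangles gives $\kappa^{111}=0$, and hence the term $Q_2^{01}+2Q_2^{00}-3Q_2^{11}$. Theorem 1 covers both choices.

### B. The accuracy of the closure

To test these choices, consider the flow

$$\frac{d\bar V}{ds}=\mu_2^2\,\bar V\big(S^0-\bar S-\bar\lambda I\big),\qquad \bar S=\bar V^\top\bar V,\qquad \bar\lambda=\frac{\operatorname{Tr}\bar S(S^0-\bar S)}{\operatorname{Tr}\bar S},\tag{10}$$

started from the Gaussian initialization $V(0)$. For $\sigma(z)=z^2/2$ and $D=S^0-S^1$, we have $\mathbb EG=V(D+\frac12(\operatorname{Tr}D)I)$. In that case (10) is exactly the gradient flow (3).

**Proposition 2.** *Let $\sigma(z)=z^2/2$ and fix $s\in[0,1]$. At $\bar V(s)$, Eqs. (7) and (8) hold in probability. Up to terms that tend to zero in probability,*

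$$\kappa^{001}-\kappa^{011}=8\gamma^2s^2+O(s^3),\qquad \kappa^{011},\ \kappa^{111}=O(s^2),\qquad Q_2^{00}-Q_2^{11}=4\gamma s+O(s^2).$$

The closed version of (7), which is common to both choices, therefore has a nonvanishing error at every small $s>0$. In (8), the choice (9) makes an error of order $s$, whereas $\kappa^{abc}=0$ makes an error $O(s^2)$. This is a short-time statement and does not rank the two choices at later times. The proof is in Appendix B.

### C. The trajectory of SGD

Fix $K,s_0>0$, and let $t_*$ be the first step of (1) at which

$$\|V\|_{\rm op}>K\qquad\text{or}\qquad \max_{i\in I_1}\big||v_i|-1\big|>k^{-1/3}.$$

**Proposition 3.** *Suppose that $\sigma'$ is polynomially bounded and that $\eta\to0$ at any rate. For any deterministic sequence of times $t\le s_0/h$, the following hold in probability on the event $t<t_*$:*

1. *If $\mu_1\neq0$, then $m^0-m^1(t)=(1-2\eta\mu_1^2/d)^t\,\big(m^0-m^1(0)\big)+o(\sqrt k)$.*
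2. *$\|V(t)-\bar V(ht)\|=o(\sqrt k)$, and $Q_2^{ab}$ and $\kappa^{abc}$ are within $o(1)$ of their values at $\bar V(ht)$.*
3. *The loss is given by (5).*

The proof, in Appendix C, assumes neither Gaussian overlaps nor self-averaging.

## IV. Discussion

Theorem 1 separates two reductions. The first removes the Hermite modes of degree three and higher, and needs only the bulk conditions. The second replaces cubic traces of $S^0$ and $S^1$ by quadratic ones. Only the second uses Wick's rule for triangles, and Proposition 2 shows that it is inexact.

This is compatible with the close numerical agreement reported in [1]: the closed system is a low-dimensional approximation of the flow (10). By Proposition 3, the same failure of exactness occurs before $t_*$ for every activation covered there with $\mu_2\ne0$, at $s=\mu_2^2ht$.

## V. Concluding perspectives

Proving that $t_*>s_0/h$ with high probability, for $K$ large, would make Proposition 3 unconditional. A bound on $\kappa^{abc}$ at all times would quantify the accuracy of the closed equations. Both questions are left open.

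## Appendix A: Proof of Theorem 1

We use Gaussian integration by parts and Mehler's formula. Let $f,g$ be square integrable, let $u,v$ be unit vectors, and put $\omega=u\cdot v$. Mehler's formula, with its tail bounded by Cauchy–Schwarz, gives

$$\mathbb E f(u\cdot x)g(v\cdot x)=\sum_{\ell<n}\frac{\mu_\ell(f)\mu_\ell(g)}{\ell!}\,\omega^\ell+O(|\omega|^n)\tag{A1}$$

uniformly in $\omega\in[-1,1]$.

Set $e=m^0-m^1$ and $D=S^0-S^1$. By Cauchy–Schwarz, (H1) gives $\sum_{i,j}\Omega_{ij}^2=O(k)$ and $\sum_{i\ne j}|\Omega_{ij}|^3=O(\sqrt k)$. Since $\|V^a\|_{\rm op}^6\le\operatorname{Tr}(S^a)^3$, (H2) gives $\|V^a\|_{\rm op}=O(k^{1/6})$.

### 1. The loss

Apply (A1) with $n=3$ to each term of

$$\mathcal L=\frac1k\sum_{i,j}\epsilon_i\epsilon_j\,\mathbb E\sigma(v_i\cdot x)\sigma(v_j\cdot x).$$

Degree zero cancels because $\sum_j\epsilon_j=0$. Degrees one and two give the first sum in (5), and the $2k$ diagonal remainders give the second term. The off-diagonal remainders total $O(k^{-1/2})$.

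### 2. The gradient

Integrate by parts in the directions orthogonal to $v_i$, and use (A1) with $n=2$. Modulo multiples of $v_i$,

$$\mathbb EG_i\equiv\sum_j\epsilon_j\,\mathbb E\big[\sigma'(v_i\cdot x)\sigma'(v_j\cdot x)\big]v_j\equiv\mu_1^2e+\mu_2^2Dv_i+\sum_{j\ne i}N_{ij}v_j,$$

where $N_{ij}=O(\Omega_{ij}^2)$. Call the last sum $R_i$, and set $N_{ii}=0$. By (H1), $\|N\|=O(1)$, so $\|R\|=O(k^{1/6})$. Thus, for some $r\in\mathbb R^k$,

$$\dot V=B-\operatorname{diag}(r)V,\qquad B=\mu_1^2\,\mathbf 1e^\top+\mu_2^2\,VD+R.\tag{A2}$$

We need only the size of $r_i=v_i\cdot B_i-v_i\cdot\mathbb EG_i+\lambda$. The first two terms are both $O\big(|v_i\cdot e|+\sum_j\Omega_{ij}^2\big)$. For the second, this is (A1) with $f(z)=z\sigma'(z)$, $g=\sigma$ and $n=2$, where degree zero again cancels.

Now $\sum_{i\in I_1}(v_i\cdot e)^2\le|e|\,|S^1e|=O(k)$ by (H2), and $\sum_{i\in I_1}\big(\sum_j\Omega_{ij}^2\big)^2=O(k)$ by (H3). Since $\lambda$ is the average of $v_i\cdot\mathbb EG_i$, we obtain $|r|=O(\sqrt k)$.

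### 3. First-order flow

Summing the rows of (A2) gives

$$\dot m^1=k\mu_1^2e+\mu_2^2Dm^1+R^\top\mathbf 1-V^\top r=k\mu_1^2e+O(k^{2/3}).$$

By (2), taking inner products with $hm^0/k$ and $2hm^1/k$ gives (6).

### 4. Second-order flow

Fix $a\in\{0,1\}$ and put $M=S^a-Q_2^{a1}I$. By (2), and because $\langle\dot V,V\rangle=0$,

$$\Delta Q_2^{a1}=\frac{2(1+a)h}{k}\,\langle\dot V,VM\rangle .$$

By (A2),

$$\langle\dot V,VM\rangle=\mu_2^2\operatorname{Tr}(DS^1M)+\mu_1^2\,e\cdot Mm^1+\langle R,VM\rangle-\sum_{i\in I_1}r_i\,v_i^\top Mv_i .$$

The last three terms are $o(k)$:

- $|Mm^1|=O(\sqrt k)$ by (H2), and $|\mu_1e|=o(\sqrt k)$ because the linear mode has converged.
- $|\langle R,VM\rangle|\le\|R\|\,\|V\|_{\rm op}\|M\|=O(k^{5/6})$.
- $|r|=O(\sqrt k)$, and $\sum_i(v_i^\top Mv_i)^2=o(k)$ by (H3).

Write $J^{abc}=\frac1k\operatorname{Tr}S^aS^bS^c$, which is symmetric in its indices. We have shown that

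$$\Delta Q_2^{a1}=2(1+a)h\mu_2^2\Big[J^{01a}-J^{11a}+Q_2^{a1}\big(Q_2^{11}-Q_2^{01}\big)\Big]+o(h).\tag{A3}$$

### 5. Triangles

The trace $kJ^{abc}$ is the sum of $\Omega_{ij}\Omega_{jl}\Omega_{li}$ over $I_a\times I_b\times I_c$. Triples with a repeated neuron contribute $Q_2^{01}$ to each of $J^{001}$ and $J^{011}$. They contribute $1+3(Q_2^{11}-1)$ to $J^{111}$, since any of three pairs can coincide. For the distinct triples we use the definition (4). Up to $o(1)$,

$$\begin{aligned}J^{001}&=Q_2^{01}+\gamma\big(Q_2^{00}-1+2Q_2^{01}\big)-2\gamma^2+\kappa^{001},\\J^{011}&=Q_2^{01}+\gamma\big(Q_2^{11}-1+2Q_2^{01}\big)-2\gamma^2+\kappa^{011},\\J^{111}&=3Q_2^{11}-2+3\gamma\big(Q_2^{11}-1\big)-2\gamma^2+\kappa^{111}.\end{aligned}\tag{A4}$$

Substituting in (A3), with $h=2\eta/(\gamma d^2)$ and $Q_2^{00}=1+\gamma+o(1)$, gives (7) and (8). ∎

## Appendix B: The quadratic flow

### 1. Basic bounds

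Put $\delta=k^{-1/3}$. In Appendices B and C we condition on the event that, at initialization:

- $\|V^a\|_{\rm op}\le2+\sqrt\gamma$ and $|\operatorname{Tr}S^a-k|\le\log k$ for $a=0,1$;
- the teacher satisfies $\max_j\big||v_j|-1\big|\le\delta$ and $\sum_{i\ne j}\Omega_{ij}^4\le\log k$.

Its probability tends to one by standard Gaussian bounds [13].

The flow (10) preserves $\operatorname{Tr}\bar S$. As a projected gradient flow, it does not increase $\|S^0-\bar S\|$. Hence $\bar\lambda=O(1)$. For fixed $o\in\mathbb R^k$, the vector $y=\bar V^\top o$ satisfies

$$\frac{d}{ds}|y|^2=2\mu_2^2\,y^\top\big(S^0-\bar S-\bar\lambda I\big)y\le C|y|^2,$$

because $\bar S\succeq0$. So $\|\bar V(s)\|_{\rm op}=O(1)$ on bounded time intervals.

The flow and the conditioning are invariant under $\bar V\mapsto O\bar V$ for orthogonal $O$. We may therefore write $\bar v_i=\bar V^\top o_i$ in law, where the $o_i$ are the rows of an independent Haar matrix. A function with bounded Lipschitz constant on the unit sphere of $\mathbb R^n$ deviates from its mean by $O(n^{-1/2})$ in every $L^p$, $p<\infty$ [13]. Hence, for $i\in I_1$ and $j\ne i$,

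$$\bar\Omega_{ij},\quad |\bar v_i|^2-1,\quad \bar v_i^\top(S^0-\bar S)\bar v_i-\bar\lambda\qquad\text{are }O(k^{-1/2})\text{ in every }L^p.\tag{B1}$$

For $j\in I_1$, we condition on $o_j$ and apply the bound on the unit sphere of $o_j^\perp$.

### 2. Proof of Proposition 2

Equation (A3) follows directly from (10). By (B1), the diagonal overlaps are uniformly $1+o(1)$, so (A4) holds as well. This gives (7) and (8).

Let $\tau=\frac1d\operatorname{Tr}$, $X=\bar S-\gamma I$ and $Y=S^0-\gamma I$. Then $\tau X$ and $\tau Y$ are $o(1)$. Up to $o(1)$, we have $Q_2^{11}=\gamma+\tau(X^2)/\gamma$, and (A4) becomes

$$\begin{aligned}\gamma\kappa^{001}&=\tau(XY^2)-\tau(XY),\\ \gamma\kappa^{011}&=\tau(X^2Y)-\tau(XY),\\ \gamma\kappa^{111}&=\tau(X^3)-3\tau(X^2)+2\gamma.\end{aligned}\tag{B2}$$

The flow reads

$$X'=2\gamma(Y-X)+XY+YX-2X^2-2\bar\lambda(\gamma+X).$$

The operator-norm bound makes the first three derivatives of these traces $O(1)$ on $[0,1]$. It therefore suffices to find the limits of their Taylor coefficients at $s=0$.

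At $s=0$, the matrices $\bar S$ and $S^0$ are independent Wishart matrices. Their spectra converge to the Marchenko–Pastur law of mean $\gamma$. By orthogonal invariance, their mixed normalized traces converge to those of a free pair [12]. We compute in this limit.

Let $X_n$ be the monic orthogonal polynomials in $X$. They satisfy [11, Sec. 4]

$$X_0=1,\qquad X_1=X,\qquad XX_n=X_{n+1}+X_n+\gamma X_{n-1}\ \ (n\ge1),\qquad \tau(X_n^2)=\gamma^n,$$

and likewise for $Y_n$. By freeness, distinct alternating products of the $X_n$ and $Y_n$ with $n\ge1$ are orthogonal for $\tau(A^\top B)$. A product of total degree $n$ has squared norm $\gamma^n$.

*First derivatives.* At $s=0$, the right sides of (B2) vanish, $\bar\lambda=-1$, and

$$Z:=X'(0)=2\gamma(Y-X)+XY+YX-2X_2 .$$

Orthogonality gives

$$\tau(XY)'=\tau(XY^2)'=\tau(X^2Y)'=2\gamma^2,\qquad \tau(X^2)'=-4\gamma^2,\qquad \tau(X^3)'=-12\gamma^2 .$$

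So all three expressions in (B2) have zero derivative, and $(Q_2^{11})'=-4\gamma$. This proves the last two expansions. It also gives $\bar\lambda'=6\gamma$.

*Second derivative.* Let $f=\tau(XY^2)-\tau(X^2Y)$ and

$$H=Y^2-XY-YX=\gamma+Y+Y_2-XY-YX .$$

Then $f'(0)=\tau(HZ)=0$ and $f''(0)=\tau(HX'')-2\tau(ZYZ)$, where

$$X''(0)=(2-2\gamma)Z+(Y-2X)Z+Z(Y-2X)-12\gamma(\gamma+X).$$

Modulo alternating products of degree three, which are orthogonal to $H$ and $Z$, the recurrence gives

$$\begin{aligned}YZ&\equiv2\gamma^2+\gamma X+2\gamma Y+2\gamma Y_2+(1-2\gamma)YX,\\XZ&\equiv-2\gamma^2-4\gamma X+\gamma Y-(2+2\gamma)X_2+(1+2\gamma)XY.\end{aligned}$$

Hence $\tau(HYZ)=6\gamma^3+\gamma^2$, $\tau(HXZ)=-4\gamma^3$, and $\tau(ZYZ)=\tau(H(\gamma+X))=\gamma^2$. Therefore

$$f''(0)=2(14\gamma^3+\gamma^2)-12\gamma^3-2\gamma^2=16\gamma^3 .$$

Since $\kappa^{001}-\kappa^{011}=f/\gamma+o(1)$, the first expansion follows. ∎

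## Appendix C: Proof of Proposition 3

We follow the matrix $U$ of directions $u_i=v_i/|v_i|$, on which the normalization in (1) has no effect. All estimates are made on the events $\{t<t_*\}$, which decrease with $t$, and expectations over the history are restricted to them. On these events $\|U-V\|_{\rm op}=O(\delta)$. We write $\mathbb E_t$ for the average over the next sample.

### 1. One step

The function $q\mapsto\mathbb E\sigma(\sqrt q\,z)$ is smooth near $1$, and $\operatorname{Tr}S^0-\operatorname{Tr}S^1=O(\log k)$. Taylor's formula gives $\mathbb E_tF=O(k\delta^2)=O(k^{1/3})$.

We use the Gaussian Poincaré inequality $\|F-\mathbb EF\|_{L^p}\le C_p\|\nabla F\|_{L^p}$ [14]. Since $|\nabla F|^2\le C\sum_j\sigma'(v_j\cdot x)^2$, it gives $\|F\|_{L^p}=O(\sqrt k)$. By Hölder's inequality, $\mathbb E_t|G_i|^4=O(k^4)$.

For a unit vector $u$, the increment $(u+\xi)/|u+\xi|-u$ is $O(|\xi|)$ and equals $(I-uu^\top)\xi+O(|\xi|^2)$. So $\Xi=U(t+1)-U(t)$ satisfies

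$$\mathbb E_t\|\Xi\|^2=O(h^2k^3)=O(h\eta k),\qquad \|\mathbb E_t\Xi-hb\|=O(h^2k^{5/2})=O(h\eta\sqrt k),\tag{C1}$$

where $b_i=(I-u_iu_i^\top)\,\mathbb E_tG_i/|v_i|$.

The Hermite coefficients of $\sigma'(\rho\,\cdot)$ are smooth in $\rho$. Set

$$\alpha_j=\mathbb E_t\sigma'(v_j\cdot x)=\mu_1+O(\delta),\qquad \beta_i=\frac{\alpha_i}{|v_i|},\qquad \tilde e=\sum_j\epsilon_j\alpha_jv_j .$$

The expansion of Appendix A, step 2, now holds with $N_{ij}=O(\delta|\Omega_{ij}|+\Omega_{ij}^2)$. The radial part of $\beta\tilde e^\top$ has norm $O(|\tilde e|)$. Hence

$$\|b-\beta\tilde e^\top-\Phi(U)\|\le C\big(|\tilde e|+\delta\sqrt k+\Gamma\big),\tag{C2}$$

where

$$\Phi(U)_i=\mu_2^2(I-u_iu_i^\top)(S^0-U^\top U)u_i,\qquad \Gamma^2=\sum_{i\in I_1,\,j\ne i}\Omega_{ij}^4 .$$

By the operator-norm bounds, $|\tilde e|$, $\Gamma$ and $\|\Phi(U)\|$ are $O(\sqrt k)$.

### 2. The linear mode

Let $\hat e=m^0-U^\top\mathbf 1$, which is within $O(\delta\sqrt k)$ of $m^0-m^1$. Then $\tilde e=\mu_1\hat e+O(\delta\sqrt k)$, and (C2) gives $b^\top\mathbf 1=k\mu_1^2\hat e+O(\delta k^{3/2})$.

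Suppose $\mu_1\ne0$. Put $\theta=hk\mu_1^2$ and $y_t=\hat e_t-(1-\theta)^t\hat e_0$. By (C1), $\mathbb E_ty_{t+1}=(1-\theta)y_t+\theta\,O(\delta\sqrt k)$, and the total variance of $y_{t+1}$ is $O(\theta\eta k)$. By convexity,

$$\mathbb E_t|y_{t+1}|^2\le(1-\theta)|y_t|^2+C\theta(\delta^2+\eta)k .$$

Thus $\mathbb E|y_t|^2=o(k)$ uniformly in $t$, which proves claim 1. Summing the geometric series gives

$$h\sum_{t\le s_0/h}\mathbb E|\tilde e_t|=o(\sqrt k).\tag{C3}$$

If $\mu_1=0$, then (C3) holds because $\tilde e=O(\delta\sqrt k)$.

### 3. Comparison with the quadratic flow

Let $A_t=U(t)-\bar V(ht)$, so that $\|A_t\|_{\rm op}=O(1)$ and $\|A_0\|=O(\delta\sqrt k)$. Let $\bar\Gamma$ be the value of $\Gamma$ at $\bar V(ht)$, and put $\zeta_t=\bar\Gamma+\|\Phi(\bar V)-\bar V'\|$. By (B1), $\mathbb E\zeta_t^2=O(1)$.

The polynomial map $\Phi$ is Lipschitz in Frobenius norm on sets bounded in operator norm. Since the overlaps are bounded,

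$$\Gamma\le C\big(\bar\Gamma+\|\Omega-\bar\Omega\|\big)\le C\big(\zeta_t+\|A_t\|+\delta\sqrt k\big).$$

So (C2) gives

$$\|b-\beta\tilde e^\top-\bar V'\|\le C\big(\|A_t\|+|\tilde e_t|+\zeta_t+\delta\sqrt k\big).$$

The rank-one term satisfies $|\langle A_t,\beta\tilde e^\top\rangle|\le\|A_t\|_{\rm op}|\beta|\,|\tilde e_t|\le C\sqrt k\,|\tilde e_t|$. One step of the flow equals $h\bar V'+O(h^2\sqrt k)$. Expanding $\|A_{t+1}\|^2$ and using (C1), we get

$$\mathbb E_t\|A_{t+1}\|^2\le(1+Ch)\|A_t\|^2+Ch\big[\sqrt k\,|\tilde e_t|+\zeta_t^2+(\delta^2+\eta)k\big].$$

Grönwall's inequality and (C3) give $\mathbb E\|A_t\|^2=o(k)$. As the operator norms are bounded, $Q_2^{ab}$ and $J^{abc}$ are within $o(1)$ of their values at $\bar V(ht)$. By (A4), so is $\kappa^{abc}$. This proves claim 2.

Finally, $\Gamma=o(\sqrt k)$, so $\sum_{i\ne j}|\Omega_{ij}|^3=o(k)$. Repeat step 1 of Appendix A with the functions $\sigma(|v_j|\,\cdot)$. Degree zero contributes $(\mathbb E_tF)^2/k=o(1)$. Degrees one and two and the diagonal remainders change by $O(\delta)$, and the off-diagonal remainders total $o(1)$. This proves claim 3. ∎
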